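# Optimal Dissociation Bounds for Queries with Keys or Inequalities Are Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Dissociation replaces the occurrences of a random variable by independent copies with new probabilities. Gatterbauer and Suciu gave simple conditions on these probabilities under which the result is an upper or a lower bound. We ask how far an algorithm that knows the query, but not the database, can improve on them. For unions of conjunctive queries with self-joins and with either keys or inequalities, we show that their conditions mark exactly where decidability ends. Fix two or more copies and rational probabilities in $(0,1)$ that meet neither the upper nor the lower condition. It is then undecidable whether a given dissociation is an upper bound on all databases, and likewise whether it is a lower bound. Moreover, no algorithm can distinguish the two ends of the interval in which the best common probability of the copies must lie. The proofs rely on the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick.

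**Highlights.** For unions of conjunctive queries with keys or inequalities: • The known dissociation conditions are the boundary of decidability. • The optimal probabilities are uncomputable, with the largest possible gap. • If the number of copies may grow, the optimal lower-bound probability has no computable constant-factor approximation, even for read-once dissociations.

## 1. Introduction

A line of work bounds the probability of an intractable Boolean expression by *dissociation*, which replaces a variable of probability $p$ by $n$ independent copies. Gatterbauer and Suciu [1] determine probabilities for the copies that are safe whatever the rest of the expression is. For copies in a disjunction, $p$ gives an upper bound and $1-\sqrt[n]{1-p}$ a lower bound. For copies in a conjunction, the values are $\sqrt[n]{p}$ and $p$. In [2], they prove these conditions necessary for one variable under a covering assumption, and remark that necessity can fail when several variables are dissociated together [2, footnote 7]. In [3], they turn the upper bounds into plans for self-join-free queries, using keys to improve the plans. Chou et al. [4] extend the bounds to weighted model counting. Van den Heuvel et al. [5] optimize among the safe probabilities for a given instance.

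The probabilities in [1] are *static*: they are chosen before the data is seen. A query optimizer does see the query, however, and dissociating a relation dissociates all of its tuples together. Better static probabilities therefore exist for some queries (Sect. 6). One might hope to extend the characterization in [2] to a procedure that finds them.

We show that no such procedure exists for unions of conjunctive queries with keys or inequalities. For every fixed assignment strictly between the upper and lower conditions of [1], validity is undecidable (see Fig. 1). Any algorithm that always returns a valid common probability must, on some queries, return nearly the value from [1] although nearly the opposite extreme is valid. We do not settle the case of queries with neither keys nor inequalities.

Other inequalities over all finite structures are known to be undecidable. Examples are bag containment of unions of conjunctive queries [6], recently also of conjunctive queries [7, 8], and inequalities between homomorphism densities [9]. Those problems compare counts of different patterns. Here both sides are probabilities, and they come from the same positive query. We start instead from the gap theorem behind the refutation of the Aldous–Lyons conjecture [10, 11], which we use as a black box.

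Section 2 fixes notation and Sect. 3 defines static bounds for queries. Section 4 states the results, Sect. 5 contains the two central constructions, and Sect. 6 gives examples. The remaining proofs are in the appendix.

## 2. Notation and Background

We write $[n]=\{1,\dots,n\}$. A *query* is a sentence built from relational atoms, equalities, true and false with $\wedge$, $\vee$ and $\exists$. Equivalently, it is a Boolean union of conjunctive queries. Relation symbols may repeat. The schema, which is given with the query, consists of a unary relation $X$ and further relations $\mathbf A$. We consider two languages:

- In $\mathrm{UCQ}^{\mathrm{key}}$, the schema may declare keys on the relations $\mathbf A$.
- In $\mathrm{UCQ}^{\neq}$, there are no keys, but queries may contain atoms $y\ne z$.

Throughout, $\mathcal L$ denotes either one of them.

A *database* consists of a finite domain $U$, an instance of $\mathbf A$ that satisfies the declared keys, and a set $V\subseteq U$ of *tuples*. Each tuple is *certain* or *uncertain*. The fact $X(v)$ is true for certain $v$, false for $v\notin V$, and true independently with probability $p$ for uncertain $v$. The *lineage* of a query on a database is the Boolean function of the uncertain facts that it defines.

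An *action* of a finite alphabet $\Sigma$ assigns to each letter a permutation of a finite nonempty set $\Omega$. For a word $w$ over $\Sigma\cup\Sigma^{-1}$, let $w(x)$ be the point reached from $x$ by applying the letters of $w$ in order.

**Theorem 2.1** (Subgroup Tests; [10, Thms. 7.3 and 7.4], [11, Thm. 1.1]). *From a Turing machine $M$ one can compute an alphabet $\Sigma$, a finite set $K$ of words, a family $\mathcal D$ of subsets of $K$, and a rational $\delta\in(0,1)$ with the following property. Say that a point $x$ of an action* passes *if $\{w\in K: w(x)=x\}\in\mathcal D$.*

*(a) If $M$ does not halt, then in every action at least $\delta|\Omega|$ points do not pass.*

*(b) If $M$ halts, then in some action every point passes.*

In [10], a test is a distribution over finitely many such conditions. It has a perfect finite action if $M$ halts, and otherwise every finite action has value at most $1-\delta$. The form above follows by taking the conjunction of the conditions of positive probability.

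## 3. Query Dissociation and Static Bounds

We lift the definitions of [1] from a variable $x$ to a relation $X$, by giving the occurrences of the relation symbol independent copies. This differs from the operation in [3], which adds attributes to a relation.

**Definition 3.1** (Dissociation). *A dissociation $Q'$ of a query $Q$ replaces each occurrence of $X$ by one of $X_1,\dots,X_n$. Under an assignment $\mathbf p'=(p_1,\dots,p_n)$, the copies $X_i(v)$ of the uncertain tuples are independent, with probabilities $p_i$. Copies of certain tuples are true, and $X_i(v)$ is false for $v\notin V$. The dissociation is* full *if no $X_i$ occurs twice.*

Note that $Q'$ determines $Q$. As in [2, Example 3.4], the expression $Q$ may be redundant.

**Definition 3.2** (Static bound). *The assignment $\mathbf p'$ is a* static upper bound *for $Q'$ if $\mathbf P[Q']\ge\mathbf P[Q]$ on every database. It is a* static lower bound *if $\mathbf P[Q']\le\mathbf P[Q]$ on every database. Let $q^{\uparrow}(Q')$ be the least $q\in[0,1]$ for which $(q,\dots,q)$ is a static upper bound. Let $q^{\downarrow}(Q')$ be the greatest $q$ for which it is a static lower bound.*

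Both numbers exist, because $\mathbf P[Q']$ is continuous and nondecreasing in $q$, and because $q=1$ and $q=0$ are always an upper and a lower bound. By conditioning, a static bound remains valid when $\mathbf A$ is random, with any distribution independent of the uncertain tuples and their copies.

**Definition 3.3** (Local functions). *Fix a database, an uncertain tuple $v$, and truth values for all copies of the other uncertain tuples. Then $Q'$ becomes a positive function $g(x_1,\dots,x_n)$ of the copies $x_i=X_i(v)$. Let $\mathcal G(Q')$ be the set of non-constant functions that arise in this way. We call $Q'$* disjunctive *if every $g\in\mathcal G(Q')$ is a disjunction of variables, and* conjunctive *if every $g\in\mathcal G(Q')$ is a conjunction of variables.*

Equivalently, for each uncertain tuple the lineage has the form $A_0\vee\bigvee_i x_iA_i$, respectively $A_0\wedge\bigwedge_i(x_i\vee A_i)$. These are the two forms studied in [1].

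**Example 3.4** (A self-join). *Let $Q'=\exists u,v\,\big(E(u,v)\wedge X_1(u)\wedge X_2(v)\big)$. A loop at an uncertain tuple gives the lineage $x_1x_2$. A 2-cycle between an uncertain and a certain tuple gives $x_1\vee x_2$. So $Q'$ is neither disjunctive nor conjunctive, and these two databases force $q^{\uparrow}\ge\sqrt p$ and $q^{\downarrow}\le1-\sqrt{1-p}$. Adding the atom $u\neq v$ makes $Q'$ disjunctive.*

The set $\mathcal G(Q')$ is computable (Lemma B.1), so one can decide whether $Q'$ is disjunctive or conjunctive. The undecidability below comes from the interaction of many tuples.

## 4. The Limits of Static Bounds

Figure 1 associates numbers $a,b$ and $q_{\min},q_{\max}$ with each of three classes of dissociations. In its first two columns, $p\le a$ and $p\ge b$ are exactly the upper and lower conditions of [1, Thms. 4.1 and 4.2].

| | Disjunctive | Conjunctive | Unrestricted |
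|---|---|---|---|
| $a$ | $\min_i p_i$ | $\prod_i p_i$ | $\prod_i p_i$ |
| $b$ | $1-\prod_i(1-p_i)$ | $\max_i p_i$ | $1-\prod_i(1-p_i)$ |
| $q_{\min}$ | $1-\sqrt[n]{1-p}$ | $p$ | $1-\sqrt[n]{1-p}$ |
| $q_{\max}$ | $p$ | $\sqrt[n]{p}$ | $\sqrt[n]{p}$ |

Figure 1: Validity is undecidable exactly when $a<p<b$. If all copies have probability $q$, this means $q_{\min}<q<q_{\max}$.

**Theorem 4.1** (Boundary of Decidability). *Fix $\mathcal L\in\{\mathrm{UCQ}^{\mathrm{key}},\mathrm{UCQ}^{\ne}\}$, an integer $n\ge2$, rationals $p,p_1,\dots,p_n\in(0,1)$, and a class from Fig. 1. Consider the dissociations $Q'$ in $\mathcal L$ that belong to this class.*

*(a) If $p\le a$, then $\mathbf p'$ is a static upper bound for every $Q'$. It is decidable whether it is a static lower bound for a given $Q'$.*

*(b) If $p\ge b$, then $\mathbf p'$ is a static lower bound for every $Q'$. It is decidable whether it is a static upper bound for a given $Q'$.*

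*(c) If $a<p<b$, then both questions are undecidable, and in fact $\Pi^0_1$-complete.*

The bounds asserted in (a) and (b) follow from the argument of [1, 2]. The main new statement is (c). The next theorem shows that approximation does not help.

**Theorem 4.2** (Largest Possible Gap). *Fix $\mathcal L\in\{\mathrm{UCQ}^{\mathrm{key}},\mathrm{UCQ}^{\ne}\}$, an integer $n\ge2$, a rational $p\in(0,1)$, a class from Fig. 1, and $\varepsilon>0$. If $Q'$ is in the class and $0<\mathbf P[Q]<1$ on some database, then*
$$q_{\min}\le q^{\downarrow}(Q')\le q^{\uparrow}(Q')\le q_{\max}.$$
*From a Turing machine $M$ one can compute dissociations $Q'_{\mathrm u}$ and $Q'_{\mathrm l}$ in $\mathcal L$ and in the class such that:*

*(a) If $M$ does not halt, then $q^{\uparrow}(Q'_{\mathrm u})<q_{\min}+\varepsilon$ and $q^{\downarrow}(Q'_{\mathrm l})>q_{\max}-\varepsilon$.*

*(b) If $M$ halts, then $q^{\uparrow}(Q'_{\mathrm u})>q_{\max}-\varepsilon$ and $q^{\downarrow}(Q'_{\mathrm l})<q_{\min}+\varepsilon$.*

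We do not claim that these dissociations are easy to evaluate. If $n$ may grow, uncomputability persists for dissociations that are.

**Theorem 4.3** (Read-once Dissociation). *Fix $\mathcal L\in\{\mathrm{UCQ}^{\mathrm{key}},\mathrm{UCQ}^{\ne}\}$ and rationals $p\in(0,1)$ and $\kappa>1$. From a Turing machine $M$ one can compute a rational $q_0>0$ and a full disjunctive dissociation $Q'$ in $\mathcal L$, with $n$ depending on $M$, as follows. On every database, the lineage of $Q'$ is a constant or a read-once DNF with terms of size at most two. Furthermore:*

*(a) If $M$ does not halt, then $q^{\downarrow}(Q')\ge\kappa q_0$.*

*(b) If $M$ halts, then $q^{\downarrow}(Q')\le q_0$.*

*Hence no algorithm approximates $q^{\downarrow}$ within a constant factor on such dissociations.*

## 5. Two Hard Dissociations

We first define, by positive formulas, a graph that is sparse on every finite set unless $M$ halts. We then build dissociations that are valid on sparse graphs and fail on a dense one.

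**Lemma 5.1** (Sparse or Regular). *From $M$ and a rational $\eta\in(0,1)$ one can compute a schema $\mathbf A$, a sentence $\mathrm{Err}$, and formulas $\pi_1(u,v),\dots,\pi_d(u,v)$ in $\mathcal L$ over $\mathbf A$, with $d\ge1$, as follows. Call an instance* legal *if it satisfies the declared keys and $\mathrm{Err}$ is false. On every legal instance, each $\pi_j$ defines a partial injection. For $T\subseteq U$, put $\deg_T(u)=|\{j:\pi_j(u)\in T\}|$.*

*(a) If $M$ does not halt, then every legal instance and every $T$ satisfy*
$$\sum_{u\in U}\deg_T(u)^2\le\eta^2d^2|T|.$$

*(b) If $M$ halts, then there is a legal instance $I^*$ with $U\ne\emptyset$ in which each $\pi_j$ is a permutation and every $T$ satisfies*
$$\sum_{u\in T}\deg_T(u)\ge d|T|^2/|U|.$$

The proof is in Appendix A. For the rest of this section, fix a rational $\gamma\in(0,1/4]$ and an integer $m$ with $(1+\gamma/2)^m>2/\gamma$. This implies
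$$(1-\gamma/2)^m\le\gamma/2\qquad\text{and}\qquad\gamma(1+\gamma)^{m-1}\ge1.\tag{1}$$
Apply Lemma 5.1 with $\eta=1/m^2$. Call $u$ a *hub* of $T$ if $u\in T$ and $\deg_T(u)\ge d/m$. A hub of $T$ is a hub of every superset of $T$.

**Lemma 5.2** (Hubs).

*(a) Suppose that $M$ does not halt. In every legal instance and for every $V\subseteq U$, the hubs $u$ of $V$ have pairwise disjoint sets $R_u\subseteq V\cap\{\pi_j(u):j\in[d]\}$ of size $m$.*

*(b) Suppose that $M$ halts. Let $T$ contain each element of $I^*$ independently with probability $s\ge\gamma$. Then $\mathbf P[T\text{ has no hub}]<(1-s+\gamma)^{|U|}$.*

*Proof.* (a) Let $C$ be any set of hubs of $V$, and let $Y=V\cap\{\pi_j(u):u\in C,\ j\in[d]\}$. Each $u\in C$ has $\deg_Y(u)=\deg_V(u)\ge d/m$. Lemma 5.1(a) gives $|C|d^2/m^2\le d^2|Y|/m^4$, so $|Y|\ge m|C|$. Now apply Hall's theorem to $m$ copies of each hub.

(b) By Lemma 5.1(b) and averaging, $T$ has a hub whenever $|T|\ge|U|/m$. Markov's inequality for $(\gamma/2)^{|T|}$ gives
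$$\mathbf P\big[|T|<|U|/m\big]\le\big((2/\gamma)^{1/m}(1-s+\gamma/2)\big)^{|U|}.$$
The base is less than $(1+\gamma/2)(1-s+\gamma/2)$, which is at most $1-s+\gamma$. □

Let $f$ and $t$ be non-constant positive Boolean functions of $x_1,\dots,x_n$ such that $f$ implies $t$. Write $f(v)$ for the formula $f(X_1(v),\dots,X_n(v))$, and likewise $t(v)$. When every $X_i$ is replaced by $X$, both become equivalent to $X(v)$. Put $a=\mathbf P[f]$ and $b=\mathbf P[t]$ under $\mathbf p'$. We call the probabilities *$\gamma$-separated* if
$$\gamma\le a,\qquad a+\gamma\le p\le b-\gamma,\qquad b\le1-\gamma.$$

On legal instances, the following formula says that $u$ is a hub of $\{v:t(v)\}$:
$$\mathrm{Hub}_t(u)=t(u)\wedge\bigvee_{\substack{J\subseteq[d]\\|J|\ge d/m}}\ \bigwedge_{j\in J}\exists v\,\big(\pi_j(u,v)\wedge t(v)\big).$$
If $M$ halts, let $D^*$ be the database over $I^*$ in which every element is an uncertain tuple.

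**Proposition 5.3** (Hard Lower Bound). *For all $\gamma$-separated probabilities, $\mathbf p'$ is a static lower bound for*
$$Q'_{\mathrm l}=\mathrm{Err}\ \vee\ \exists v\,f(v)\ \vee\ \exists u\,\mathrm{Hub}_t(u)$$
*if and only if $M$ does not halt.*

*Proof.* The original query $Q_{\mathrm l}$ is equivalent to $\mathrm{Err}\vee\exists v\,X(v)$. If $M$ halts, then on $D^*$ Lemma 5.2(b) with $s=b$ gives
$$\mathbf P[\neg Q'_{\mathrm l}]<(1-b+\gamma)^{|U|}\le(1-p)^{|U|}=\mathbf P[\neg Q_{\mathrm l}].$$
So the bound fails.

Suppose that $M$ does not halt. If the database is not legal or has a certain tuple, then $\mathbf P[Q_{\mathrm l}]=1$ and the bound holds. Otherwise $\mathbf P[\neg Q_{\mathrm l}]=(1-p)^{|V|}$.

Let $C$ be the set of hubs of $V$. Lemma 5.2(a) gives $|V|\ge m|C|$. If $t$ is false on all of $C$ and $f$ is false on all of $V\setminus C$, then $Q'_{\mathrm l}$ is false. Hence, by (1),
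$$\frac{\mathbf P[\neg Q'_{\mathrm l}]}{\mathbf P[\neg Q_{\mathrm l}]}\ \ge\ \Big(\frac{1-b}{1-p}\Big)^{|C|}\Big(\frac{1-a}{1-p}\Big)^{|V|-|C|}\ \ge\ \big(\gamma(1+\gamma)^{m-1}\big)^{|C|}\ \ge\ 1.\qquad\square$$

The upper case does not follow by De Morgan duality, since the dual of an existential sentence is universal. It needs a different query and a sprinkling argument of the kind used in percolation theory.

**Proposition 5.4** (Hard Upper Bound). *For all $\gamma$-separated probabilities, $\mathbf p'$ is a static upper bound for*
$$Q'_{\mathrm u}=\mathrm{Err}\ \vee\ \exists u\,\Big(\mathrm{Hub}_t(u)\wedge\Big(f(u)\vee\bigvee_{j\in[d]}\exists v\,\big(\pi_j(u,v)\wedge f(v)\big)\Big)\Big)$$
*if and only if $M$ does not halt.*

*Proof.* On legal databases, the original query $Q_{\mathrm u}$ says that $\{v:X(v)\}$ has a hub. On all other databases both queries are true.

Suppose that $M$ halts. On $D^*$, the query $Q'_{\mathrm u}$ is false whenever $f$ is false everywhere. Lemma 5.2(b) with $s=p$ gives
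$$\mathbf P[\neg Q'_{\mathrm u}]\ge(1-a)^{|U|}\ge(1-p+\gamma)^{|U|}>\mathbf P[\neg Q_{\mathrm u}].$$
So the bound fails.

Suppose that $M$ does not halt, and fix a legal database. The lineage of $Q'_{\mathrm u}$ is a positive function of the independent pairs $(f(v),t(v))$, $v\in V$. For each uncertain $v$, introduce independent Boolean variables $y_v$ and $z_v$ with probabilities $\gamma/2$ and $p+\gamma/2$. For certain $v$, set $y_v=z_v=1$. Let $F$ be the event obtained from the lineage by substituting $(y_v,\ y_v\vee z_v)$ for $(f(v),t(v))$.

Both pairs take values in the chain $00<01<11$. For uncertain $v$ we have $\mathbf P[y_v]\le a$ and $\mathbf P[y_v\vee z_v]\le p+\gamma\le b$. So each old pair stochastically dominates the new one, and
$$\mathbf P[F]\le\mathbf P[Q'_{\mathrm u}].\tag{2}$$

Take the sets $R_u$ of Lemma 5.2(a). For $u\in V$ define
$$\xi_u=\begin{cases}z_u\wedge\bigvee_{v\in R_u}y_v&\text{if $u$ is an uncertain hub of $V$,}\\ z_u&\text{otherwise.}\end{cases}$$
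The $\xi_u$ are independent because the $R_u$ are disjoint. Certain tuples have $\xi_u=1$. For uncertain tuples, (1) gives
$$\mathbf P[\xi_u]\ge p+\gamma/2-(1-\gamma/2)^m\ge p.$$
Therefore $T=\{u\in V:\xi_u=1\}$ satisfies
$$\mathbf P[Q_{\mathrm u}]\le\mathbf P[T\text{ has a hub}].\tag{3}$$

Let $u$ be a hub of $T$. It is then a hub of the supersets $\{v:y_v\vee z_v\}$ and $V$. If $u$ is certain, then $y_u=1$. If $u$ is uncertain, then $\xi_u=1$ supplies some $v\in R_u$ with $y_v=1$. In both cases $F$ holds. Together with (2) and (3), this gives $\mathbf P[Q_{\mathrm u}]\le\mathbf P[Q'_{\mathrm u}]$. □

## 6. Illustration

A small query already shows that the conditions of [1] can be beaten, and that the optimum can depend on arbitrarily large databases. Let
$$Q'=\exists v\,\big(A(v)\wedge B(v)\big)\ \vee\ \exists v\,X_1(v)\ \vee\ \exists u,v\,\big(A(u)\wedge B(v)\wedge X_2(u)\wedge X_2(v)\big).$$
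This dissociation is disjunctive, and $x_1\vee x_2\in\mathcal G(Q')$. Treating one tuple at a time therefore certifies a lower bound only for $q\le1-(1-p)^{1/2}$.

If $A$ and $B$ intersect or some tuple is certain, then $\mathbf P[Q]=1$. Otherwise $\mathbf P[\neg Q]=(1-p)^{|V|}$. To falsify $Q'$, it suffices to falsify $X_1$ on $V$ and $X_2$ on the smaller of $A\cap V$ and $B\cap V$. So $\mathbf P[\neg Q']\ge(1-q)^{3|V|/2}$. When $A$ and $B$ split $V$ evenly, this estimate is tight up to a factor of 2. Letting $|V|$ grow gives
$$q^{\downarrow}(Q')=1-(1-p)^{2/3}.$$
For $p=1/2$ this is about $0.370$, strictly between $q_{\min}\approx0.293$ and $q_{\max}=0.5$.

By Theorem 4.2, such calculations cannot be automated. Take $n=2$ and $p=1/2$. No algorithm separates the disjunctive dissociations in $\mathcal L$ with $q^{\downarrow}<0.30$ from those with $q^{\downarrow}>0.49$. None separates the conjunctive ones with $q^{\uparrow}<0.51$ from those with $q^{\uparrow}>0.70$.

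## Appendix A. Representing Subgroup Tests

*Proof of Lemma 5.1.* Take $\Sigma,K,\mathcal D,\delta$ from Theorem 2.1.

*The schema.* There is a binary relation $E_s$ for each $s\in\Sigma$, and one more binary relation $N$. In $\mathrm{UCQ}^{\mathrm{key}}$, declare each attribute of each $E_s$ to be a key, and let $\mathrm{Err}=\exists x\,N(x,x)$. In $\mathrm{UCQ}^{\ne}$, replace the keys by adding to $\mathrm{Err}$, for each $s$, the disjunct
$$\exists x,y,z\,\Big(y\ne z\wedge\big((E_s(x,y)\wedge E_s(x,z))\vee(E_s(y,x)\wedge E_s(z,x))\big)\Big).$$
In both cases, an instance is legal exactly when every $E_s$ is a partial injection and $N$ is irreflexive.

*The formulas.* Each word $w$ defines a partial injection through a path formula $E_w(x,y)$, with inverse letters traversed backwards. For the empty word this formula is $x=y$. Put
$$G(x)=\bigvee_{K_0\in\mathcal D}\Big(\bigwedge_{w\in K_0}E_w(x,x)\ \wedge\bigwedge_{w\in K\setminus K_0}\exists y\,\big(E_w(x,y)\wedge N(x,y)\big)\Big).$$
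On a legal instance, $G(x)$ implies that every $w\in K$ is defined at $x$ and that $\{w\in K:w(x)=x\}\in\mathcal D$.

Let $W$ consist of the empty word, all prefixes of words in $K$, and their inverses. Let $c=|W|$. For $w\in W$, let $\rho_w$ be the partial injection defined by $G(x)\wedge E_w(x,y)\wedge G(y)$. Let $B$ be the sum of the $0/1$ matrices of the $\rho_w$. It is symmetric and nonnegative, with row sums at most $c$.

Choose $r\ge1$ with $(1-\delta^2/c^2)^r\le\eta$. Let $d=c^{2r}$, and let $\pi_1,\dots,\pi_d$ list the compositions of $2r$ of the maps $\rho_w$, with multiplicity. With $\mathbf 1_T$ the indicator vector of $T$, we have $\deg_T=B^{2r}\mathbf 1_T$.

*Part (a).* We first show that every $Y\subseteq U$ satisfies
$$\mathbf 1_Y^{\top}B\,\mathbf 1_Y\le(c-\delta)|Y|.\tag{4}$$
We may assume $Y\ne\emptyset$. Restrict each $E_s$ to $Y\times Y$ and extend it to a permutation of $Y$. This gives an action on $Y$.

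Suppose that $x\in Y$ and that $\rho_w(x)$ is defined and lies in $Y$ for all $w\in W$. Then $G(x)$ holds, and the path of every word in $K$ from $x$ stays in $Y$. The action follows the same paths, so $x$ passes. By Theorem 2.1(a), at least $\delta|Y|$ points do not pass. Each of them contributes at most $c-1$ to the left side of (4), and every other point contributes at most $c$. This proves (4).

We now use the standard Cheeger argument (cf. [12]). By the Perron–Frobenius theorem, $B$ has a nonnegative unit eigenvector $\varphi$ with eigenvalue $\|B\|$. Applying (4) to the sets $\{u:\varphi_u^2>\tau\}$ and integrating over $\tau\ge0$ gives
$$\alpha:=\sum_{u,v}B_{uv}\min(\varphi_u,\varphi_v)^2\le c-\delta.$$
The bound on the row sums gives $\sum_{u,v}B_{uv}\max(\varphi_u,\varphi_v)^2\le2c-\alpha$. By Cauchy–Schwarz,
$$\|B\|^2=\Big(\sum_{u,v}B_{uv}\varphi_u\varphi_v\Big)^2\le\alpha(2c-\alpha)\le c^2-\delta^2.$$
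Hence $\|B^{2r}\|\le\eta d$, which gives (a).

*Part (b).* Let $I^*$ be the action from Theorem 2.1(b), with $N$ the inequality relation. Then $G$ holds everywhere, so all $\rho_w$ and $\pi_j$ are permutations. The entries of $B^r\mathbf 1_T$ sum to $c^r|T|$. By Cauchy–Schwarz,
$$\sum_{u\in T}\deg_T(u)=\|B^r\mathbf 1_T\|^2\ge d|T|^2/|U|.\qquad\square$$

## Appendix B. Proofs of the Main Theorems

The inequality in part (b) of the next lemma is the one-variable-at-a-time argument of [1, 2].

**Lemma B.1** (Local Test).

*(a) The set $\mathcal G(Q')$ is computable from $Q'$ and its schema.*

*(b) Let $p_1,\dots,p_n\in(0,1)$, and suppose that $\mathbf P[g]\ge p$ for all $g\in\mathcal G(Q')$. Then $\mathbf p'$ is a static upper bound. It is also a static lower bound if and only if $\mathbf P[g]=p$ for all $g\in\mathcal G(Q')$. The same holds with the inequality reversed and with "upper" and "lower" exchanged.*

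*Proof.* (a) Write $Q'$ in prenex form with $\ell$ variables. Suppose that $g$ arises at a tuple $v$. For each input on which $g$ is true, choose witnesses for the $\ell$ variables. Restrict the database to $v$ and these witnesses.

The keys still hold, and true inputs remain true. False inputs remain false, because an existential sentence that holds in an induced substructure holds in the whole structure. So $g$ arises on a database with at most $1+2^n\ell$ elements, and these can be enumerated.

(b) Order the uncertain tuples as $v_1,\dots,v_k$. Let $P_j$ be the probability of $Q'$ when $v_1,\dots,v_j$ have independent copies, while all copies of each later tuple $v$ equal $X(v)$. Then $P_0=\mathbf P[Q]$ and $P_k=\mathbf P[Q']$.

A non-constant positive $g$ satisfies $g(x,\dots,x)=x$. Conditioning on the copies of all tuples other than $v_j$ therefore shows that $P_j-P_{j-1}$ is an average of zeros and of numbers $\mathbf P[g]-p$ with $g\in\mathcal G(Q')$. This proves the upper bound, with equality if all these numbers vanish.

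If some $g$ has $\mathbf P[g]>p$, take a database on which it arises and order its tuple last. The valuation that produces $g$ has positive probability. So $P_k>P_{k-1}\ge P_0$, and the lower bound fails. The reversed statement is proved in the same way. □

*Proof of Theorem 4.1.* In each class, every $g\in\mathcal G(Q')$ satisfies $a\le\mathbf P[g]\le b$. Parts (a) and (b) thus follow from Lemma B.1.

For (c), choose $f$ and $t$ as follows.

| Class | $f$ | $t$ |
|---|---|---|
| Disjunctive | an $x_i$ with least $p_i$ | $x_1\vee\dots\vee x_n$ |
| Conjunctive | $x_1\wedge\dots\wedge x_n$ | an $x_i$ with greatest $p_i$ |
| Unrestricted | $x_1\wedge\dots\wedge x_n$ | $x_1\vee\dots\vee x_n$ |

Then $\mathbf P[f]$ and $\mathbf P[t]$ are the numbers $a$ and $b$ of Fig. 1. The local functions of $Q'_{\mathrm l}$ and $Q'_{\mathrm u}$ are positive combinations of $f$ and $t$. Since $f$ implies $t$, the non-constant ones equal $f$ or $t$. So both dissociations belong to the class.

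Because $0<a<p<b<1$, the probabilities are $\gamma$-separated for some rational $\gamma$. Propositions 5.3 and 5.4 then reduce non-halting to each of the two questions. Conversely, membership in the class is decidable, and a violated bound is witnessed by a finite database on which both rational probabilities can be computed. So both questions are $\Pi^0_1$-complete. □

*Proof of Theorem 4.2.* Lemma B.1(b) gives $q_{\min}\le q^{\downarrow}$ and $q^{\uparrow}\le q_{\max}$. On a database with $0<\mathbf P[Q]<1$, the lineage of $Q'$ is not constant, so $\mathbf P[Q']$ is strictly increasing in $q$. Hence $q^{\downarrow}\le q^{\uparrow}$.

Choose $q_1,q_2\in(q_{\min},q_{\max})$ with $q_1<q_{\min}+\varepsilon$ and $q_2>q_{\max}-\varepsilon$. Take $f$ and $t$ from the table, with $i=1$. The assignments $(q_1,\dots,q_1)$ and $(q_2,\dots,q_2)$ are both $\gamma$-separated for some rational $\gamma$. Build $Q'_{\mathrm l}$ and $Q'_{\mathrm u}$ with this $\gamma$.

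If $M$ does not halt, both assignments are static upper bounds for $Q'_{\mathrm u}$ and static lower bounds for $Q'_{\mathrm l}$. So $q^{\uparrow}(Q'_{\mathrm u})\le q_1$ and $q^{\downarrow}(Q'_{\mathrm l})\ge q_2$. If $M$ halts, all four bounds fail. So $q^{\uparrow}(Q'_{\mathrm u})>q_2$ and $q^{\downarrow}(Q'_{\mathrm l})<q_1$. □

*Proof of Theorem 4.3.* Choose an integer $h\ge1$ with $e^{-h^2}\le1-p$. Apply Lemma 5.1 with $\eta=p/(4\kappa h)$. Then choose a perfect square $k$ with $\sqrt k\ge16\kappa hd/p^2$, and put
$$q_0=\frac{2h}{d\sqrt k}.$$

*The query.* Add binary relations $C_1,\dots,C_k$. Require, as for the $E_s$, that they define partial injections $c_1,\dots,c_k$. For $i\neq i'$, add to $\mathrm{Err}$ the disjunct $\exists x,y,z\,(C_i(x,z)\wedge C_{i'}(y,z))$. On legal instances, the ranges of the $c_i$ are then disjoint.

A *slot* is a pair $\sigma=(i,j)\in[k]\times[d]$, and $i$ is its *type*. It defines the partial injection $\sigma(u)=c_i(\pi_j(u))$ through a positive formula $\sigma(u,v)$. Let
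$$Q=\mathrm{Err}\ \vee\bigvee_{\{\sigma,\tau\}}\exists u,v,v'\,\big(\sigma(u,v)\wedge\tau(u,v')\wedge X(v)\wedge X(v')\big),$$
where the disjunction runs over the $L=\binom k2d^2$ pairs of slots of different types. Let $Q'$ be the full dissociation.

On databases that are not legal, both queries are true. On a legal one, there is a *term* for each $u$ and each such pair with $\sigma(u),\tau(u)\in V$. Its two tuples are distinct, because the ranges of the $c_i$ are disjoint. So $Q'$ is disjunctive. Each copy of a tuple lies in at most one term, because slots are injective. So the lineage of $Q'$ is constant or read-once.

*Part (a).* Let $q=\kappa q_0$. The choices of $\eta$ and $k$ give
$$q^2k\eta^2d^2=p^2/4,\qquad 2qd^2\le p^2/4,\qquad q\le1/2.\tag{5}$$
Fix a legal database. If some term has two certain tuples, then $\mathbf P[Q]=1$ and the bound holds. Otherwise, take a maximal family of terms whose sets of uncertain tuples are pairwise disjoint, and let $T$ be the union of these sets. By maximality, every term contains a tuple of $T$. The family has at least $|T|/2$ members. In $Q$ they are independent and each has probability at least $p^2$, so
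$$\mathbf P[\neg Q]\le e^{-p^2|T|/2}.$$

Let $T_i=c_i^{-1}(T)$, so that $\sum_i|T_i|\le|T|$. Let $s_u=\sum_i\deg_{T_i}(u)$, which is the number of slots $\sigma$ with $\sigma(u)\in T$. Injectivity of the $\pi_j$ gives $\sum_us_u\le d|T|$. Cauchy–Schwarz and Lemma 5.1(a) give
$$\sum_us_u^2\le k\sum_i\sum_u\deg_{T_i}(u)^2\le k\eta^2d^2|T|.$$

So at most $k\eta^2d^2|T|/2$ terms have both tuples in $T$. Each of them has probability $q^2$ in $Q'$.

For fixed $u$, all slots with $\sigma(u)\in V\setminus T$ have the same type, since otherwise some term would miss $T$. There are thus at most $d$ such slots. It follows that at most $d\sum_us_u\le d^2|T|$ terms have exactly one tuple in $T$. Each of them has probability at most $q$ in $Q'$.

The terms of $Q'$ are independent, and $1-x\ge e^{-2x}$ on $[0,1/2]$. By (5),
$$\mathbf P[\neg Q']\ge\exp\big(-(q^2k\eta^2d^2+2qd^2)|T|\big)\ge e^{-p^2|T|/2}\ge\mathbf P[\neg Q].$$
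Hence $q^{\downarrow}(Q')\ge\kappa q_0$.

*Part (b).* Let $U$ be the domain of $I^*$. Add new elements $(x,i)$ for $x\in U$ and $i\in[k]$, and set $c_i(x)=(x,i)$. Let the tuples be the $k|U|$ new elements, all uncertain. This database is legal and has at least $L|U|$ terms. For $q>q_0$ we have $q^2L>2h^2(k-1)\ge h^2k$. Hence
$$\mathbf P[\neg Q']\le e^{-q^2L|U|}<e^{-h^2k|U|}\le(1-p)^{k|U|}\le\mathbf P[\neg Q].$$
So no $q>q_0$ is a static lower bound. □

## Appendix C. Nomenclature

| Symbol | Meaning |
|---|---|
| $Q,\ Q'$ | a query and its dissociation |
| $X,\ X_i,\ \mathbf A$ | the dissociated relation, its copies, and the other relations |
| $U,\ V$ | the domain and the set of tuples of $X$ |
| $p,\ \mathbf p'$ | the probability of an uncertain tuple and those of its copies |
| $q^{\uparrow},\ q^{\downarrow}$ | the best common probabilities for static upper and lower bounds |
| $\mathcal G(Q')$ | the non-constant local functions of $Q'$ |
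| $f,\ t$ | positive functions of the copies, with probabilities $a$ and $b$ |
| $\pi_j,\ \deg_T(u)$ | definable partial injections, and the number of them that map $u$ into $T$ |
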